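# Exact Bounded-Time Model Checking of Defibrillators with PDE Hearts, Except at One Radius of Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

An Implantable Cardioverter Defibrillator (ICD) decides whether to shock the heart from a few voltage signals. The standard models of the tissue producing these signals are nonlinear partial differential equations (PDEs), which have been considered beyond exact verification. We study reaction-diffusion hearts with analytic ionic currents, computable data, and leads that are spatially rough, as point electrodes are. The initial state is uncertain, up to a radius $r$, along directions with dense span. The device is a semialgebraic hybrid automaton with bounded running time and a bounded number of jumps. It is blanked at the start and after each shock, and no quantity that it monitors vanishes identically.

We prove that every run of a sufficiently accurate approximation of such a heart is *exactly* a run of the PDE from a nearby initial state, and conversely. Consequently, every semialgebraic requirement on runs is decidable at all radii but one, and that radius is computable. For deterministic loops, a finite bisimulation can be computed at all but finitely many radii. No guard is relaxed. We verify the hypotheses on leads and monitored quantities for the ICD of Abbas et al. on a continuous sheet of tissue with bounded voltages. If its sensing threshold decays exponentially, the algorithms use an oracle for the real exponential field.

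## 1. Introduction

An ICD watches the heart through electrodes and delivers a shock when it recognizes a life-threatening rhythm. A missed shock can be fatal, and an unnecessary one is harmful. The decision depends on threshold crossings, peak heights and sampled shapes of the measured signals, called *electrograms*. To verify it, one needs a heart model that generates these signals.

Pacemakers have been verified against timed automata models of the heart [8]. For ICDs, Abbas, Jang, Jiang and Mangharam [1] model the tissue by a finite grid of hybrid cells and formalize the device's algorithms. They use STORMED systems [18] to obtain a finite bisimulation of the closed loop over one episode. Their work leaves two obstacles. The bisimulation is not computed: approximate reachability gives only a simulation, whose counterexamples may be spurious. And PDE hearts are set aside as unsuitable for formal verification, even in theory. This paper shows that passing to the PDE is a way to overcome the first obstacle.

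Earlier work on nonlinear hybrid systems obtains termination through robustness. One may relax the constraints by some $\delta$ [9], compare with a system whose dynamics are perturbed [11], assume that the instance is robust or tolerant [6, 13, 14], or restrict the syntax to open properties [2]. These results do not say that an instance with exact guards is robust. Indeed, if one discriminator tests $s\ge1$ and another tests $s<1$ on the same sample, then every relaxation lets both fire, for every initial set from which $s=1$ is possible. For PDE dynamics there are hybrid automata formalisms based on discretization [3] and control methods with guaranteed error bounds [10]. We know of no earlier theorem that decides the exact behavior of a hybrid controller with a nonlinear PDE plant outside a finite set of parameter values.

Our first contribution is an *exact shadowing* theorem (Theorem 8). Its assumptions are:

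- the ionic currents are analytic, the leads are rough, and the directions of initial uncertainty have dense span;
- time and the number of jumps are bounded, and the device is briefly blind at the start and after each shock;
- the loop is *non-flat*: no monitored quantity vanishes identically.

Suppose a model reproduces the electrograms and finitely many of their derivatives within a small $\varepsilon$. Then each of its runs is a run of the PDE, with identical event times and stored values, after a change of size $O(\varepsilon)$ in the initial state. The converse also holds. Tangencies, equality tests and simultaneous events are allowed.

Our second contribution is a model checker under the same assumptions, for hearts with computable data (Theorems 9 and 10). It computes the radius of uncertainty at which a requirement starts to fail, and decides the requirement at every other radius. It can also decide, in the same sense, whether some programming of the device meets the requirement. For deterministic loops it computes a finite bisimulation outside finitely many radii. The algorithms are unconditional for semialgebraic devices. Devices that use $\exp$ need an oracle for their own arithmetic.

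Finally, we show that shadowing and computability of the radius both fail for ordinary differential equations (ODEs), and that the exceptional radius cannot be removed (Proposition 11). The reason for the contrast is that samples of an ODE's output satisfy exact identities, which approximation destroys. Readings of the PDE satisfy none (Theorem 6). We make no claim about running time.

**Organization.** Section 2 defines devices and runs. Section 3 gives the heart model and Section 4 treats the ICD. Sections 5 and 6 prove the independence of readings and exact shadowing. Section 7 derives the algorithms and their limits.

## 2. Devices and their runs

### 2.1 Closed loops

Fix rationals $R>0$ and $0<b<D$: the largest radius, the blanking time and the length of an episode. Fix also a number $p$ of leads and a finite set of *shocks*. Initial states are indexed by sequences $\xi\in\Xi_R$, where $\Xi_r=[-r,r]^{\mathbb N}$ carries the product topology. We write $|\cdot|$ for the sup norm.

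**Definition 1.** A *heart model of class $C^k$* is a family $Y$ of functions
$$Y_\sigma(\xi,d;t)\in\mathbb R^p,\qquad \xi\in\Xi_R,\quad d\in[b,D]^j,\quad t\in[b,D],$$
one for each word $\sigma$ of $j\le D/b$ shocks. The functions and their first $k$ derivatives in $t$ are jointly continuous. The largest absolute value of any of these is $\|Y\|_k$.

Here $d_i$ is the delay of the $i$th shock after the previous shock or the start. The value $Y_\sigma(\xi,d;t)$ is what the leads show $t$ time units after the last shock, or after the start if $\sigma$ is empty. The device sees the *reading* $Jy=(y,y',\dots,y^{(\nu)})$ of this signal $y$, for a fixed $\nu\le k$.

Let $\mathcal S$ be $(\mathbb R,<,+,-,\cdot)$ or its expansion by $\exp$, with rational constants. *Definable* means definable in $\mathcal S$. The first structure is decidable [17]. For the second, all our algorithms are relative to an oracle for its theory. Schanuel's conjecture makes that theory decidable [12]. (A proof of the conjecture is reported in [21]; we have not examined it and do not use it.)

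**Definition 2.** A *device* consists of the following.

- Finitely many modes and edges, an initial mode, and a bound $N$ on the number of jumps.
- A register vector $c$ in a bounded rational box, constant between jumps, with a definable set of initial values.
- For each mode, finitely many *tests* $P(t,c,z)$, which are terms of $\mathcal S$ in the time, the registers and the reading.
- For each mode, an *invariant*: a Boolean combination of sign conditions on its tests and definable conditions on $(t,c)$.
- For each edge, a definable guard-and-reset relation $\Gamma(t,c,z,c')$, and possibly a shock.

Some modes are designated *blind*. They have no tests, and their outgoing relations do not involve $z$. The other modes are *sighted*.

Clocks are represented by time stamps, and programmable settings by initial register values.

**Definition 3.** A *run* of $Y$ from $\xi$ consists of a path $\pi$ through modes $q_0,\dots,q_n$, with $q_0$ initial and $n\le N$, times $0=t_0\le\dots\le t_{n+1}\le D$, and registers $c_0,\dots,c_n$, satisfying the conditions below. Let $\theta_i$ be the time of the last shock on the first $i$ edges, or $0$ if there is none.

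**(R1)** Each shock comes at least $b$ after the previous shock or the start. If $q_i$ is sighted, then $t_i\ge\theta_i+b$.

For sighted $q_i$ put $z_i(t)=JY_\sigma(\xi,d;t-\theta_i)$, where $\sigma,d$ describe the shocks on the first $i$ edges. For blind $q_i$ put $z_i=0$.

**(R2)** The value $c_0$ is initial, and the relation of the $i$th edge holds at $(t_i,c_{i-1},z_{i-1}(t_i),c_i)$.

**(R3)** The invariant of $q_i$ holds at $(t,c_i,z_i(t))$ for all $t\in[t_i,t_{i+1})$.

We write $\mathrm{Runs}_Y(r)$ for the set of runs from points of $\Xi_r$. A run records the path, the times and the registers, but not $\xi$. Urgent transitions are expressed by excluding their guards from the invariant.

### 2.2 Compactness and signs

Computability is meant in the sense of computable analysis [19]. A *compact domain* is a product of $\Xi_R$ with a rational polytope. A computable real function on a compact domain has computable extrema and a computable modulus of continuity.

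**Lemma 1.** *Let $\psi_1\le\psi_2\le\cdots$ be continuous on a compact domain, and suppose that at every point some $\psi_n$ is positive. Then some $\psi_n$ has a positive minimum. If the sequence is computable, one can find such an $n$ and a positive rational lower bound.*

*Proof.* The open sets $\{\psi_n>0\}$ increase and cover the domain, so one of them is the whole domain. To find it, approximate all the minima in parallel. ∎

The next lemma is a variant of Thom's lemma on the signs of derivatives.

**Lemma 2.** *Let $g,\tilde g$ be $C^a$ on a compact interval $I$, with $g^{(a)}$ and $\tilde g^{(a)}$ nowhere zero and of the same sign. Let $T$ consist of the endpoints of $I$ and the zeros of $g,\dots,g^{(a-1)}$. Then $T$ has at most $a^2+2$ points. If the derivatives of order less than $a$ of $g$ and $\tilde g$ agree on $T$, then $\operatorname{sign}g=\operatorname{sign}\tilde g$ throughout $I$.*

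*Proof.* By Rolle's theorem $g^{(a-i)}$ has at most $i$ zeros, which gives the count. Consider the open interval between two consecutive points of $T$. Suppose $g^{(i+1)}$ and $\tilde g^{(i+1)}$ have the same nonzero sign there. Then $g^{(i)}$ and $\tilde g^{(i)}$ are strictly monotone with equal end values. So they have the same image, and this image omits $0$. Downward induction on $i$ finishes the proof. ∎

## 3. Heart model

The tissue occupies a bounded domain $\Omega$. Its state is $u=(v,w)$, where $v$ is the membrane voltage and $w$ collects $m$ gating and concentration fields. Only $v$ diffuses. Let $A\ge1$ be a self-adjoint operator on $H=L^2(\Omega)$. Write $H_\alpha$ for the domain of $A^\alpha$ and $H_{-\alpha}$ for its dual. The dynamics are
$$\dot u+\mathbf Au=F(u),\qquad \mathbf A=\operatorname{diag}(A,0),\qquad F(u)(x)=f(x,u(x)).\tag{1}$$

**Definition 4.** A *PDE heart* is a system (1) with the following properties.

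**(H1) Analytic currents.** $H_\gamma$ embeds continuously in $C(\bar\Omega)$ for some $\gamma\in(0,1)$. The function $f$ is continuous on $\bar\Omega\times O$, where $O\subset\mathbb C^{1+m}$ is open. It is holomorphic in its second argument and real at real points. The state space is $E=H_\gamma\times C(\bar\Omega)^m$. A shock adds a fixed element of $E$ to the state.

**(H2) Rough leads.** The signal is $y=(\langle\ell_1,v\rangle,\dots,\langle\ell_p,v\rangle)$, with $\ell_i\in H_{-\beta}$ and $0\le\beta\le\gamma$. For some $\alpha\ge0$ with $\alpha+\beta<1$, no nontrivial linear combination of the leads lies in $H_\alpha$.

**(H3) Uncertain initial state.** We have $u(0)=u_*+\sum_n\xi_ne_n$, where $\sum_n\|e_n\|_E<\infty$ and the $e_n$ have dense span in $E$.

**(H4) Existence.** For all $\xi,\sigma,d$ as in Definition 1, the solution exists for all time and takes values in $O$.

The heart is *effective* if $\Omega$ is semialgebraic over $\mathbb Q$, the exponents are rational, $O$ is effectively open, and the following are computable: the operator $A^{-\gamma}:H\to C(\bar\Omega)$, the function $f$, the leads, the shocks, $u_*$, the sequence $(e_n)$ and $\sum\|e_n\|_E$. Here $H$ and $C(\bar\Omega)$ are presented by rational polynomials, and $H_\alpha$ is identified with $H$ through $A^\alpha$. Our algorithms take programs for these data as input.

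The monodomain equation is the case $A=1-\nabla\cdot\mathsf K\nabla$ with no-flux boundary conditions, the added term $v$ being compensated in $f$. For smooth data in dimension at most three, $H_1$ lies in the Sobolev space $W^{2,2}$, so any $\gamma\in(3/4,1)$ works. The same is true of the bidomain operator under the regularity assumptions of [5].

**Lemma 3.** *For a PDE heart, the state at time $t>0$ after the last shock is analytic in $(u(0),d,t)$. Hence the signal defines a heart model $Y$ of class $C^k$ for every $k$. The partial derivatives of $Y_\sigma$ in $t$ and the $\xi_n$ are continuous, and they are uniformly computable if the heart is effective.*

The Appendix contains the proof.

The continuum counterpart of the tissue and electrodes in [1] is the *sheet heart*. Here $\Omega$ is the unit square and $A=1-R_h^{-1}\partial_1^2-R_v^{-1}\partial_2^2$, with no-flux conditions and positive rational $R_h,R_v$. The leads are linearly independent functions
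$$\ell(x)=\frac1K\left(\frac1{\|x-x_0\|}-\frac1{\|x-x_1\|}\right),$$
with rational $K$ and rational electrode positions $x_0,x_1\in\Omega$. The electrogram of a lead is $s=\frac{d}{dt}\langle\ell,v\rangle$. The currents, shocks and initial states are any computable ones as in (H1), (H3) and (H4).

**Proposition 4.** *A sheet heart is an effective PDE heart.*

*Proof.* Take $\gamma=3/4$, $\beta=1/2$ and $\alpha=0$. The normalized eigenfunctions of $A$ are uniformly bounded products of cosines. The eigenvalues satisfy $\sum\lambda_n^{-3/2}<\infty$, with explicit tails. So $A^{-3/4}:H\to C(\bar\Omega)$ is bounded and computable.

Each lead is a computable element of $L^{3/2}$. Since $H_{1/2}=W^{1,2}\subset L^3$, it is a computable element of $H_{-1/2}$. A nontrivial combination of leads has a singularity $\text{const}/\|x-x_0\|$ at some electrode. In the plane this is not square integrable. ∎

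Suitable $e_n$ are the cosine modes of each component, with rapidly decreasing weights. FitzHugh–Nagumo currents have arbitrarily large invariant rectangles [16, Ch. 14]. For them (H4) holds, and every solution is bounded.

## 4. ICD sensing and detection

We need one condition linking the device to the heart. For a path $\pi$, let $Z_\pi$ be the definable set of times, registers and readings at the jumps that satisfy (R1) and (R2), with the readings treated as free variables. Paths with $Z_\pi=\emptyset$ are discarded.

Take $\xi\in\Xi_R$, times satisfying (R1), and registers in the box. Append to these times and registers the PDE's readings $z_{i-1}(t_i)$. The *defect* $\Delta_\pi$ is the distance from the resulting tuple to $Z_\pi$. It is a continuous function on a compact domain. For an effective heart it is computable, because the theory of $\mathcal S$ compares the distance from a rational point to $Z_\pi$ with any rational.

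**Definition 5.** The loop is *non-flat* if, whenever $\Delta_\pi=0$, none of the analytic functions $t\mapsto P(t,c_i,z_i(t))$ vanishes identically on $(\theta_i,\infty)$. Here $q_i$ ranges over the sighted modes of $\pi$, and $P$ over the tests of $q_i$.

Zeros of any finite order are permitted, and the edge relations are unrestricted.

We recall the ICD of [1, Sections 4–5]. Its sensing module enters *Peak Tracking* when $|s|$ reaches a threshold. Thresholds never fall below a rational floor $s_0>0$. A self-loop, whose guard includes $\dot s=0$, records each peak once. After a peak has been found and a fixed time has passed, the module goes through *Blanking* to *Decay*. There the threshold follows $Th_0\,e^{-\mu(t-t_p)}$ down to its floor. We also allow step-wise or linear decay.

The discriminators (fast intervals, morphology correlation, stability) react to timers and sensed events. They read $s$ only at jumps, and update bounded registers semialgebraically.

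We fix the following convention. Sensing begins with a constant threshold after a blind period of length $b$, and it restarts in the same way after each shock.

**Theorem 5.** *Connect this ICD to a sheet heart in which $v$ is bounded along each solution in (H4). Then the loop is non-flat, and a bound $N$ on the number of its jumps can be computed. Hence Theorems 8–10 apply to it. With step-wise or linear decay they need no oracle.*

*Proof.* A lead is integrable, so $\langle\ell,v\rangle$ is bounded in time. If its derivative $s$ is a polynomial in $t$, then $s\equiv0$.

Suppose $\Delta_\pi=0$. Every closed condition that holds on $Z_\pi$ then holds for the true readings. The discriminators have no tests, so there are three cases.

*Constant threshold.* The tests are $s\pm Th$ with $Th\ge s_0$. If one vanished identically, $s$ would be a nonzero constant, which is impossible.

*Peak Tracking.* Since the last restart, some edge has required $|s|\ge s_0$. So $s\not\equiv0$, and $s$ is not a polynomial. Therefore none of $s$, $\dot s$, $\ddot s$ and $s\pm\text{const}$ vanishes identically.

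*Decay.* Again $s$ is not a polynomial, which settles the step-wise and linear cases. Since the last restart, some edge has also required $\dot s=0$. If $s\equiv\pm Th_0\,e^{-\mu(t-t_p)}$, this forces $\mu\,Th_0=0$. Then $s$ is constant, a contradiction.

It remains to count jumps. Apart from the peak self-loop, every cycle takes a minimum time or is triggered by a sensed event. So it suffices to bound the number of zeros of $\dot s$ in $[b,D]$ when $\max_{[b,D]}|s|\ge s_0$. Apply Lemma 1, in the variables $(\xi,d,t)$, to
$$\psi_n=\max\Big(0,\ s_0-\max_{[b,D]}|s|\Big)+\max_{1\le a\le n}|s^{(a)}(t)|.$$
Its hypothesis holds, because a constant $s$ is zero. Together with bounds on the derivatives of $s$, this splits $[b,D]$ into a computable number of intervals. On each of them some $s^{(a)}$ with $1\le a\le n$ has no zero. Lemma 2 then bounds the number of zeros of $\dot s$. ∎

No separation between the events of different modules is needed.

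## 5. Independence of readings

This section and the next two concern arbitrary PDE hearts.

Fix $\xi,\sigma,d$, and let $u$ be the corresponding solution, in absolute time. Put $\mathbf H=H^{1+m}$. Let $B(t)$ be multiplication by the Jacobian $D_uf(x,u(t,x))$. As an operator on $\mathbf H$, it is piecewise continuous in $t$ and bounded on bounded intervals. Let $S(t,t')$ be the evolution operator of
$$\dot X+\mathbf AX=B(t)X,\qquad X=(X_v,X_w).$$
Shocks are translations, so the derivative of $u(t)$ with respect to $u(0)$ is $S(t,0)$. At a shock time, time derivatives are taken from the left.

**Theorem 6.** *For a PDE heart, any times $0<t_1<\dots<t_n$ and any $k$, the functionals*
$$h\longmapsto \partial_t^i\big\langle\ell_a,(S(t,0)h)_v\big\rangle\Big|_{t=t_l}\qquad(0\le i\le k,\ \ 1\le a\le p,\ \ 1\le l\le n)$$
*are linearly independent on $E$.*

The idea is to perturb the voltage at a high spatial frequency just before $t_1$. A rough lead sees the perturbation at $t_1$, but diffusion has almost erased it by $t_2$.

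*Proof.* **Step 1: $S(t,0)$ has dense range in $\mathbf H$.** This is the classical backward uniqueness argument [4]. Suppose $S(t,0)^*h=0$ with $h\ne0$. The function $W(s)=S(t,t-s)^*h$ solves
$$W'+\mathbf AW=B(t-s)^*W,$$
and it has a first zero $s_1>0$. By maximal regularity in Hilbert space, $Q=\langle\mathbf AW,W\rangle/\|W\|^2$ is locally absolutely continuous on $(0,s_1)$. Using $\langle(\mathbf A-Q)W,W\rangle=0$, we get
$$Q'=\frac{-2\|(\mathbf A-Q)W\|^2+2\langle(\mathbf A-Q)W,B^*W\rangle}{\|W\|^2}\le\frac{\|B\|^2}{2}.$$
So $Q$ stays bounded near $s_1$. Then $(\log\|W\|)'\ge-Q-\|B\|$ contradicts $W(s_1)=0$.

**Step 2: a short-time estimate.** Fix $t_*>0$, $i\ge0$ and $\ell\in H_{-\beta}$. For small $\tau>0$ and $h\in\mathbf H$, put $X(t)=S(t,t_*-\tau)h$. We claim that
$$\tau^i\,\partial_t^i\langle\ell,X_v\rangle(t_*)=\langle\ell,(-\tau A)^ie^{-\tau A}h_v\rangle+O(\tau^{1-\beta})\|h\|.\tag{2}$$

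By Lemma 3, $B$ extends from the left of $t_*$ to a bounded holomorphic function on a disc around $t_*$. On the sector $|\arg\zeta|<\pi/4$, $|\zeta|<2\tau$, consider the equation
$$\tilde X(\zeta)=e^{-\zeta\mathbf A}h+\zeta\int_0^1e^{-(1-s)\zeta\mathbf A}B(t_*-\tau+s\zeta)\tilde X(s\zeta)\,ds.$$
The integral operator has norm $O(\tau)$ on bounded holomorphic functions. So there is a holomorphic solution with $\|\tilde X\|\le2\|h\|$. For real $\zeta\le\tau$ it equals $X(t_*-\tau+\zeta)$.

We have $\|A^\beta e^{-\zeta A}\|\le(\operatorname{Re}\zeta)^{-\beta}$ and $\beta<1$. Hence the $v$-component of the integral term is $O(\tau^{1-\beta})\|h\|$ in $H_\beta$. Cauchy's estimate on the disc $|\zeta-\tau|\le\tau/2$ gives (2).

In particular, each derivative of the signal at $t_*$ is a bounded functional of the value of $X$ in $\mathbf H$ at any earlier time.

**Step 3: no relation exists.** Suppose there is a nontrivial linear relation. Discard the times that do not occur in it, and let $k$ now be the highest order that occurs at $t_1$. The relation reads
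$$\sum_{i=0}^k\partial_t^i\langle\hat\ell_i,X_v\rangle(t_1)+\Lambda=0.\tag{3}$$
Here the $\hat\ell_i$ are combinations of the leads, $\hat\ell_k$ is a nontrivial one, and $\Lambda$ collects the terms at later times. Fix $t'>t_1$ before all those times. By Step 2, $|\Lambda|\le\text{const}\cdot\|X(t')\|$.

For small $\tau$, the left side of (3) is a bounded functional of $X(t_1-\tau)$. It vanishes on $S(t_1-\tau,0)E$, which is dense by Step 1 and the density of $E$ in $\mathbf H$. So (3) holds for every value $h\in\mathbf H$ of $X(t_1-\tau)$.

Let $\Pi_\tau$ be the spectral projection of $A$ onto $[1/\tau,2/\tau)$. Take $h=(h_v,0)$, with $h_v$ a unit vector in the range of $\Pi_\tau$. Then $\|e^{-s\mathbf A}h\|\le e^{-s/\tau}$. With $t_0=t_1-\tau$, Duhamel's formula gives
$$X(t')=e^{-(t'-t_0)\mathbf A}h+\int_{t_0}^{t'}S(t',s)B(s)e^{-(s-t_0)\mathbf A}h\,ds=O(\tau).$$
Thus $\Lambda=O(\tau)$.

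Multiply (3) by $\tau^k$ and apply (2). Since $\|h_v\|_{H_\beta}\le(2/\tau)^\beta$, each term with $i<k$ is $\tau^{k-i}O(\tau^{-\beta})=O(\tau^{1-\beta})$. What remains is
$$\langle\hat\ell_k,(\tau A)^ke^{-\tau A}h_v\rangle=O(\tau^{1-\beta}),$$
uniformly in $h_v$. The function $x^ke^{-x}$ is at least $e^{-2}$ on $[1,2]$. Therefore $\|\Pi_\tau\hat\ell_k\|_H=O(\tau^{1-\beta})$.

As $\alpha<1-\beta$, the series $\sum_j4^{j\alpha}\|\Pi_{2^{-j}}\hat\ell_k\|_H^2$ converges. So $\hat\ell_k\in H_\alpha$, contrary to (H2). ∎

Events can be arbitrarily close in time, so we need a version that stays uniform when sampling times merge. For a word $\sigma$ of length $j$ with delays $d$, define the *windows*
$$I_i=[b,d_{i+1}]\quad(0\le i<j),\qquad I_j=[b,D].$$
The signal on $I_i$ is the one that follows the first $i$ shocks. A *node system* $\omega$ consists of $d$ and $k+1$ points in each window, with repetitions allowed. Two signals *match on $\omega$* if, at each node of multiplicity $\mu$, their derivatives of order less than $\mu$ agree.

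**Lemma 7.** *For a PDE heart $Y$ and any $k$, there are $C,\varepsilon_2>0$ with the following property. Let $Y^1,Y^2$ be heart models within $\varepsilon\le\varepsilon_2$ of $Y$ in $\|\cdot\|_k$, and let $|\xi|\le R-C\varepsilon$. For every $\sigma$ and $\omega$ there is $\xi'$ with $|\xi'-\xi|\le C\varepsilon$ such that $Y^2$ at $\xi'$ matches $Y^1$ at $\xi$ on $\omega$. The constants are computable if the heart is effective.*

The fixed-point step below is familiar from exact controllability of finite-dimensional projections; see [15], and [20] for the semilinear heat equation.

*Proof.* There are finitely many words, so fix $\sigma$. The node systems form a rational polytope. Let $G(\xi,\omega)$ list the divided differences
$$y[\tau_0],\ y[\tau_0,\tau_1],\ \dots,\ y[\tau_0,\dots,\tau_k]$$
of every lead at the nodes $\tau_0,\dots,\tau_k$ of every window. Define $G^1,G^2$ likewise from $Y^1,Y^2$.

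The Hermite–Genocchi formula writes a divided difference of order $i$ as an integral of $y^{(i)}$ over a simplex of volume $1/i!$. Hence these maps are continuous, and $|G^1-G|,|G^2-G|\le\varepsilon$. The derivatives of $G$ in the $\xi_n$ are continuous too, and are computable in the effective case.

For fixed $\omega$, Newton interpolation shows that $G$ is an invertible linear image of the derivatives that must match. Different windows are disjoint in absolute time. So Theorem 6 and the density in (H3) show that the vectors $\partial G/\partial\xi_n$ span the target space at every $(\xi,\omega)$.

Let $M_L$ be the matrix whose columns are the first $L$ of these vectors. The determinant of $M_LM_L^T$ is nondecreasing in $L$. By Lemma 1, it is bounded away from zero for some $L$. Put $M=M_L$. The right inverse $M^+=M^T(MM^T)^{-1}$ then has operator norm at most some $K$ everywhere. Choose $\delta_0>0$ such that
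$$\|M(\xi',\omega)-M(\xi,\omega)\|\le\frac1{2K}\quad\text{whenever }|\xi'-\xi|\le\delta_0 .$$
Set $C=4K$ and $\varepsilon_2=\delta_0/C$.

Now fix $\xi$ and $\omega$, and evaluate $M^+$ there. On the cube $|a|\le4\varepsilon$ define the continuous map
$$\Phi(a)=a+G^1(\xi)-G^2(\xi+M^+a).$$
By the mean value inequality,
$$|\Phi(a)|\le|a+G(\xi)-G(\xi+M^+a)|+2\varepsilon\le\tfrac12|a|+2\varepsilon\le4\varepsilon.$$
Brouwer's theorem gives a fixed point $a$. Take $\xi'=\xi+M^+a$. ∎

## 6. Exact shadowing of runs

A run constrains the signal at a continuum of times, through the invariants. The following proof reduces these constraints to a bounded number of interpolation conditions.

**Theorem 8.** *Let a PDE heart $Y$ and a device form a non-flat loop. There are $k\in\mathbb N$ and $C,\varepsilon_1>0$ with the following property. Let $Y^1,Y^2$ be heart models within $\varepsilon\le\varepsilon_1$ of $Y$ in $\|\cdot\|_k$, and let $|\xi|\le R-C\varepsilon$. Then every run of $Y^1$ from $\xi$ is a run of $Y^2$ from some $\xi'$ with $|\xi'-\xi|\le C\varepsilon$. In particular,*
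$$\mathrm{Runs}_{Y^1}(r)\subseteq\mathrm{Runs}_{Y^2}(r+C\varepsilon)\qquad(0\le r\le R-C\varepsilon).\tag{4}$$
*Either model may be $Y$ itself. If the heart is effective, then $k,C,\varepsilon_1$ can be computed.*

*Proof.* **A uniform order of contact.** Fix a path $\pi$, a sighted mode $q_i$ on it and a test $P$ of $q_i$. Let $g(t)=P(t,c_i,z_i(t))$, formed with the readings of $Y$. Consider the compact domain of all $\xi\in\Xi_R$, times satisfying (R1), registers in the box, and $t\in[t_i,t_{i+1}]$. On it define
$$\psi_\kappa=\Delta_\pi+\max_{a\le\kappa}|g^{(a)}(t)|.$$
By non-flatness and analyticity, at every point some $\psi_\kappa$ is positive. Lemma 1 gives $\kappa$ and $\eta>0$ with $\psi_\kappa\ge4\eta$. There are finitely many choices of $\pi,i,P$, so one pair $\kappa,\eta$ serves for all.

**The constants.** Let $C_1\ge1$ bound $|g^{(a)}|$ for $a\le\kappa+1$ on these domains. For $a\le\kappa$, the derivative $g^{(a)}$ is a term in $t$, $c_i$ and the derivatives of the signal up to order $\kappa+\nu$. Choose $\varepsilon_0>0$ such that changing the latter by at most $\varepsilon_0$ changes each such $g^{(a)}$ by at most $\eta$.

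Let $n_P$ be the largest number of tests in a mode. Put
$$n_1=\lceil DC_1/\eta\rceil,\qquad n_0=(N+1)\big(1+n_Pn_1(\kappa^2+2)\big),\qquad k=n_0(\kappa+\nu+1).$$
Take $C,\varepsilon_2$ from Lemma 7 for this $k$. Choose $\varepsilon_1\le\min(\eta,\varepsilon_0/2,\varepsilon_2)$ so small that moving $\xi$ by at most $C\varepsilon_1$ changes the derivatives of $Y$ up to order $\kappa+\nu$ by at most $\varepsilon_0/2$. For an effective heart, all these choices can be computed.

**The nodes.** Take a run of $Y^1$ from $\xi$, with path $\pi$. Its readings differ from those of $Y$ at $\xi$ by at most $\varepsilon$. Hence $\Delta_\pi\le\eta$. For each sighted $q_i$ and each of its tests, we therefore have
$$\max_{a\le\kappa}|g^{(a)}(t)|\ge3\eta\qquad(t_i\le t\le t_{i+1}).$$
Cut $[t_i,t_{i+1}]$ into $n_1$ equal closed intervals. On each such interval $I$ there is one order $a\le\kappa$ with $|g^{(a)}|\ge2\eta$ throughout.

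Let $g_1$ be the same test evaluated on $Y^1$ at $\xi$. On $I$, the derivative $g_1^{(a)}$ is within $\eta$ of $g^{(a)}$, so it has the same nonzero sign. Mark the at most $\kappa^2+2$ points that Lemma 2 associates with $g_1$ on $I$. Mark also $t_{i+1}$ for each sighted $q_i$.

There are at most $n_0$ marks. By (R1), each lies in a window of the run's shock sequence, once time is measured from $\theta_i$. Give each mark multiplicity $\kappa+\nu+1$. Add arbitrary nodes until every window has $k+1$. This is a node system $\omega$.

**The new initial state.** Lemma 7 gives $\xi'$ such that $Y^2$ at $\xi'$ matches $Y^1$ at $\xi$ on $\omega$. Keep the path, times and registers of the run. Condition (R1) is unchanged. The readings at the jumps agree, so (R2) holds for $Y^2$.

Let $g_2$ be a test evaluated on $Y^2$ at $\xi'$. This signal is within $\varepsilon_0$ of that of $Y$ at $\xi$, up to order $\kappa+\nu$. So on each interval $I$, the derivative $g_2^{(a)}$ has the same nonzero sign as $g_1^{(a)}$. At the marks, $g_1$ and $g_2$ agree up to order $\kappa$. By Lemma 2, they have the same sign at every point of $I$.

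Thus every invariant has the same truth value for the two signals at every time, and (R3) holds for $Y^2$. ∎

## 7. Model checking and finite bisimulations

The runs along a given path form a subset of a Euclidean space. A *specification* $\varphi$ is a first-order sentence of $\mathcal S$ with additional predicates for these sets, which occur only negatively. Removing runs therefore preserves its truth.

One example is "every run lies in the definable set $\mathit{Good}$". This expresses that no shock is given, or that one is given before a deadline. Another is "there is a setting of the programmable registers for which every run lies in $\mathit{Good}$". The *critical radius* of $\varphi$ is
$$r_\varphi(Y)=\sup\big(\{0\}\cup\{r\in[0,R]:\mathrm{Runs}_Y(r)\models\varphi\}\big).$$
The specification holds below this radius and fails above it.

**Theorem 9.** *Let an effective PDE heart $Y$ and a device form a non-flat loop. The following hold, with an oracle for the theory of $\mathcal S$ if $\mathcal S$ includes $\exp$.*

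*(a) For every rational $\delta>0$ one can compute a heart model $\hat Y$, given by rational polynomials in $d$, $t$ and finitely many $\xi_n$, such that*
$$\mathrm{Runs}_{\hat Y}(r-\delta)\subseteq\mathrm{Runs}_Y(r)\subseteq\mathrm{Runs}_{\hat Y}(r+\delta)\qquad(\delta\le r\le R-\delta).$$
*The sets $\mathrm{Runs}_{\hat Y}(r)$ are definable, uniformly in $r$.*

*(b) For every specification $\varphi$, the number $r_\varphi(Y)$ can be computed to any precision. Hence $\varphi$ can be decided at every rational $r\in[0,R]$ other than $r_\varphi(Y)$.*

*Proof.* Compute $k,C,\varepsilon_1$ by Theorem 8, and put $\varepsilon=\min(\varepsilon_1,\delta/C)$. By the Stone–Weierstrass theorem, rational polynomials in finitely many coordinates approximate $\partial_t^kY_\sigma$ uniformly. They also approximate the lower derivatives at $t=b$. Integrating $k$ times shows that some polynomial model satisfies $\|\hat Y-Y\|_k<\varepsilon$. This norm is computable, so a search finds one. The inclusions follow from (4). For $\hat Y$, conditions (R1)–(R3) form a first-order formula in finitely many variables. This proves (a).

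Let $Y^1,Y^2$ be as in Theorem 8. If $\varphi$ holds for $Y^2$ at a radius $r\ge C\varepsilon$, then by (4) it holds for $Y^1$ at $r-C\varepsilon$. By symmetry,
$$|r_\varphi(Y^1)-r_\varphi(Y^2)|\le C\varepsilon.\tag{5}$$
The number $r_\varphi(\hat Y)$ is definable, so it can be approximated by bisection. By (5) it is within $\delta$ of $r_\varphi(Y)$. To decide $\varphi$ at $r$, decrease $\delta$ until $r$ is separated from $r_\varphi(Y)$. ∎

In particular, a counterexample of $\hat Y$ at radius $r-\delta$ needs no validation. It is a run of the PDE at radius $r$.

We turn to bisimulations. The *type* of a run is its path together with the set of $i$ for which $t_i=t_{i+1}$. There are finitely many types.

A *configuration* consists of the mode, the registers, the time, the heart state, the time of the last shock and the number of jumps made. Let $T(r)$ be the transition system on the configurations reached by runs from $\Xi_r$. It has one label for each edge and a single label for letting time pass. The loop is *deterministic* if it has a terminal mode End, and from each configuration of $T(R)$ there is exactly one way to continue until End is entered.

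**Theorem 10.** *Under the hypotheses of Theorem 9, there is a finite set of computable radii such that the following hold at every other rational $r\in[0,R]$.*

*(a) The set of types in $\mathrm{Runs}_Y(r)$ can be computed.*

*(b) One can compute $k$ and $\varepsilon>0$ such that every heart model within $\varepsilon$ of $Y$ in $\|\cdot\|_k$ has exactly the same types at radius $r$.*

*(c) If the loop is deterministic, then $T(r)$ has a finite bisimulation that respects modes, and its quotient can be computed.*

*Proof.* For each type, consider the specification that no run has this type. Exclude the critical radii of these specifications. Then (a) follows from Theorem 9(b). For (b), take $\varepsilon\le\varepsilon_1$ with $C\varepsilon$ smaller than the distance from $r$ to the excluded radii, and apply (5).

For (c), classify a configuration by the type of its continuation to End. If the first wait is positive, no jump is possible. Letting time pass then leads exactly to the same class and to the class whose first wait is zero. If the first wait is zero, time cannot advance. The only jump then follows the first edge, to the class of the remaining suffix. Configurations in End form one further class.

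So the transitions depend only on the class, and the classification is a bisimulation. The classes that occur, and their transitions, can be read off the types found in (a) that finish in End. ∎

By (b), any discretization whose signals converge in $\|\cdot\|_k$ has exactly the PDE's types at radius $r$ on all sufficiently fine meshes.

### 7.1 Examples: the limits of the results

**Proposition 11.**

*(a) For every heart model given by an ODE with a $C^1$ vector field and output, the conclusion of Theorem 8 fails for some device without tests.*

*(b) The critical radius cannot be computed from the data of an ODE heart, nor from those of a heart satisfying all our hypotheses except roughness.*

*(c) No algorithm decides all instances of Theorem 9(b) if $r=r_\varphi(Y)$ is allowed.*

*(d) Theorem 8 fails without non-flatness.*

*Proof.* (a) Let the state have dimension $n$, and let the device store $n+1$ samples at fixed distinct times. The attainable sample vectors form a null set in $\mathbb R^{n+1}$. Adding a suitable, arbitrarily small polynomial in $t$ to the signal produces a vector outside that set.

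For the other parts take the unit square, $A=1-\Delta$ with no-flux conditions, $m=0$, one lead, no shocks, $b=1$ and $D=R=2$.

(b) Let $f(v)=(1-\lambda)v$ and $\ell=1$. Then $\dot y=-\lambda y$, which is also a one-variable ODE. Choose $u_*$ so that $y(0)>0$ throughout $\Xi_R$. Let the device raise an alarm exactly when $y(1)=2y(2)$. The critical radius of "no alarm" is $0$ if $\lambda=\ln2$, and $R$ otherwise. Equality of computable reals is undecidable.

(c) Take $f=0$, a rough lead, and the specification that the stored sample $y(1)$ is less than $1$. The maximum of $y(1)$ over $\Xi_1$ is
$$\langle\ell,e^{-A}u_*\rangle+\sum_n|\langle\ell,e^{-A}e_n\rangle|.$$
Given a computable $x\ge0$, we can compute $u_*$ so that this maximum is $1-x$. The specification holds at radius $1$ exactly when $x>0$, which is undecidable.

(d) Take $f=0$, $u_*=0$, a rough lead, and a mode with invariant $y=0$. From $\xi=0$, a run can stay in this mode for a positive time. No run of the model $Y+\varepsilon$ can do so, because every true signal is analytic and tends to $0$, and so is never constantly $-\varepsilon$ on an interval. ∎

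## 8. Conclusion

For non-flat loops with analytic PDE hearts, rough leads and initial uncertainty of dense span, a small modeling error over a bounded episode can be exchanged exactly for a proportional change in the initial state. With computable data, this reduces model checking, away from one radius, to the first-order arithmetic of the device. Useful bounds on the constants, and behavior over unbounded time, remain open.

## Appendix

**Proof of Lemma 3.** Analytic dependence is classical [7, Section 3.4]. We give the argument in a form that also yields computability.

Complexify all spaces and put $E_0=H\times C(\bar\Omega)^m$. For $\operatorname{Re}\zeta>0$,
$$\|e^{-\zeta\mathbf A}\|_{E\to E}\le1,\qquad\|e^{-\zeta\mathbf A}\|_{E_0\to E}\le1+(\operatorname{Re}\zeta)^{-\gamma}.\tag{6}$$
The state reached from $u_0$ in time $\zeta$ is $U(1)$, where $U\in C([0,1];E)$ is a fixed point of
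$$(\mathcal TU)(s)=e^{-s\zeta\mathbf A}u_0+\zeta\int_0^se^{-(s-s')\zeta\mathbf A}F(U(s'))\,ds'.$$

Suppose the solution exists for a real pair $(\zeta,u_0)$ with $\zeta>0$. Its pointwise values form a compact subset of $O$. So for some $\varrho>0$ and $K$, the map $F:E\to E_0$ is holomorphic, bounded and $K$-Lipschitz on the ball of radius $2\varrho$ around each $U(s)$.

Give paths the norm $\|U\|_\lambda=\sup_se^{-\lambda s}\|U(s)\|_E$. The kernel in (6) is integrable. Hence, for $\lambda$ large, $\mathcal T$ has Lipschitz constant at most $1/2$ on this tube, for all nearby complex $\zeta$.

Choose a piecewise linear path $U_0$ within $\varrho$ of $U$, with vertices in a fixed countable dense subset of $E$, so close to $U$ that
$$\|\mathcal TU_0-U_0\|_\lambda<\tfrac12\varrho e^{-\lambda}.$$
This inequality persists on a complex neighborhood of $(\zeta,u_0)$. On that neighborhood the iterates $\mathcal T^nU_0$ stay within $\varrho$ of $U_0$ and converge uniformly at a geometric rate. They are holomorphic in $(\zeta,u_0)$, and so is their limit. Composing such maps with the shocks proves analyticity. Differentiating the fixed-point equation gives the linearized equation used in Section 5. Continuity in $\xi$ follows from $\sum\|e_n\|_E<\infty$.

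Now let the heart be effective. The operator $A^{-\gamma}$ is computable on $H$, with spectrum in $[0,1]$. For $\operatorname{Re}\zeta>0$, both $e^{-\zeta A}$ and $A^\gamma e^{-\zeta A}$ are computable continuous functions of it. They can therefore be computed by polynomial approximation. Near $\zeta=0$, the vector $e^{-\zeta A}h$ is computed by first approximating $h$ by a vector in the range of $A^{-\gamma}$. Bound (6) controls the singular end of the integral. Thus $\mathcal T$ is computable.

The construction rests on finitely many data: $U_0$, $\varrho$, $K$, $\lambda$ and a neighborhood of $(\zeta,u_0)$. Its requirements can be checked on the $\varrho$-tube around $U_0$. They consist of the inclusion of a compact set in $O$ and strict inequalities between computable bounds. So a search finds suitable data, and the geometric convergence then computes the flow on the neighborhood found. Cauchy's formula computes its derivatives. Finally, the map $\xi\mapsto u(0)$, the shocks and the leads are computable by assumption. ∎
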